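# Verifying Linkage Through a Chain of Correlated Gaussian Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a chain of $k+1$ shuffled databases with $n$ users each. Neighboring databases share a block of $d$ Gaussian features with known correlation $\rho$, and the blocks on different links are independent. We ask when the data reveal anything about the end-to-end permutation, which is the composition of the $k$ hidden matchings. For every fixed $k\ge3$, and uniformly over $d$ and $\rho$, there is a sharp threshold at $\frac d2\ln\frac1{1-\rho^2}=r_k(\rho)\ln n$, with $r_k$ explicit. Above it, a trace statistic verifies any proposed end-to-end matching. Below it, the mutual information between the data and the entire end-to-end permutation vanishes. For $d=\omega(\ln n)$, the threshold is $d\rho^2=\frac13\ln n$ when $k=3$ and $d\rho^2=2(1-1/\sqrt k)^2\ln n$ when $k\ge4$. For $k=2$ the transition occurs on the scale of correlation detection, and as $k$ grows it approaches the threshold for almost exact recovery. The gap between detection and recovery therefore contains an infinite sequence of sharp thresholds.

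## 1 Introduction

Suppose that an anonymized database has no attribute in common with any database that carries names. A direct linkage attack in the style of Narayanan and Shmatikov [2] is then unavailable, but the attacker can try to go through intermediaries. A named database may share attributes with a second one, the second may share other attributes with a third, and so on until the target is reached. Every link is noisy and every database is shuffled. How long must the chain be before it says nothing about which name belongs to which row of the target?

A single link is the database alignment model of Cullina et al. [3], with Gaussian features as in [4]. K and Nazer [1] showed that detecting a link can be easier than aligning it. For large $d$, detection is possible once $d\rho^2\to\infty$, whereas aligning a positive fraction of the rows requires $d\rho^2\approx2\ln n$. Between these scales, the attacker can see that each link is present but cannot follow it.

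This paper determines whether such links can nevertheless be composed. We consider the *linkage verification* problem: given $k$ links and a proposed end-to-end matching, decide whether the proposal is entirely right or entirely wrong. If the chain is closed into a ring, this asks whether the pairwise matchings are consistent. For example, when every two of three databases are correlated, it asks whether the same individuals are behind all three correlations.

For each fixed $k\ge3$, we find the sharp threshold for this problem in every dimension. The achievability bound uses the trace of a product of score matrices. The converse shows that below the threshold the whole end-to-end permutation is asymptotically independent of the data. Its main difficulty is that every link contains a planted matching under both hypotheses, so neither hypothesis is close to pure noise.

### 1.1 Related Work

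For two databases, the detection converse of [1] was sharpened by Elimelech and Huleihel [6]. The strong detection threshold was settled by Jiao, Wu and Xu [7], building on Bai and Hsing [8]. Recovery thresholds appear in [4, 5, 9, 10], and Wee, Yang, Fan and Mao [11] proved that recovery is all-or-nothing when $d=\omega(\ln n)$. Several shuffled views of one population are studied in [11, 12], and permutation synchronization in [13]. These works assume that the matchings are consistent and exploit this for recovery. We are not aware of an earlier threshold for testing consistency, or for the information about a composition of planted matchings.

Hiding a group element as a product of leaky factors is a familiar idea in cryptography [16, 17], and repeated shuffling under observation is studied for mix networks [18]. The leakage models there differ from ours. As $\rho\to0$, our constants agree with the sparse mixture boundary of Ingster [14] and Donoho and Jin [15] for $n$ signals among $n^k$ observations. Those results concern independent observations, whereas the $n^k$ closed walks through a ring of databases are strongly dependent.

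Our converse uses the Fourier method of Diaconis and Shahshahani [19], with character estimates of Larsen and Shalev [20, 21] and Liebeck and Shalev [22]. It also borrows the cycle factorization of the second moment [1, 8], row-by-row exposure as in Radhakrishnan's proof of Bregman's theorem [24], and a fractional moment bound of the kind used for channel resolvability [25].

### 1.2 Outline

Section 2 defines the model and Section 3 states the results. Section 4 analyzes the test. Section 5 develops the converse, first by a second moment and then by truncation. The appendix proves the lemmas of Section 5.

## 2 Problem Statement

**Notation.** Let $[n]=\{1,\dots,n\}$ and let $S_n$ be the symmetric group. A permutation $\tau$ has $\mathrm{fix}(\tau)$ fixed points and $\mathrm{cyc}(\tau)$ cycles. The identity and all-ones matrices are $\mathbf I$ and $\mathbf J$. Entropy $H$, mutual information and relative entropy $\mathrm{KL}$ are in nats. We write $C_k$ for constants that depend only on $k$.

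### 2.1 Probabilistic Database Model

Let $P_{XY}$ be the law of two standard Gaussian vectors in $\mathbb R^d$ with cross-covariance $\rho\mathbf I$. The coefficient $\rho$ is known, and by negating $Y$ we may assume that $0<\rho<1$. Let $\lambda(x,y)$ be the density of $P_{XY}$ with respect to the product of its marginals. The mutual information of one pair is
$$I_{XY}\triangleq\frac d2\ln\frac1{1-\rho^2}\ \ge\ \frac{d\rho^2}2 .$$

A *chain with $k$ links* consists of databases $0,1,\dots,k$, each with $n$ rows. Link $t\in[k]$ consists of feature vectors $X^{(t)}_1,\dots,X^{(t)}_n$ stored in database $t-1$, feature vectors $Y^{(t)}_1,\dots,Y^{(t)}_n$ stored in database $t$, and a hidden permutation $\sigma_t\in S_n$. Given the permutations,
$$\big(X^{(t)}_i,\,Y^{(t)}_{\sigma_t(i)}\big)\overset{\text{iid}}{\sim}P_{XY},\qquad i\in[n],\ t\in[k].$$
Each row of an intermediate database thus holds two independent blocks of features. Let $\mathcal D$ denote all the feature vectors. The *end-to-end permutation* is
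$$\sigma\triangleq\sigma_k\circ\cdots\circ\sigma_1 .$$

### 2.2 Verification

After relabeling the rows of database $k$, any proposed end-to-end matching becomes the identity. We therefore test
$$H_0:\ \mathrm{fix}(\sigma)=0\qquad\text{against}\qquad H_1:\ \sigma=\mathrm{id}.$$
The *risk* of a test $\phi$ is
$$R(\phi)\triangleq\max_{H_0}\mathbb P\{\phi(\mathcal D)=1\}+\max_{H_1}\mathbb P\{\phi(\mathcal D)=0\},$$
where each maximum is over the tuples $(\sigma_1,\dots,\sigma_k)$ that satisfy the hypothesis. The *minimax risk* is $R_k^*\triangleq\inf_\phi R(\phi)$.

### 2.3 Leakage

Now let $\sigma_1,\dots,\sigma_k$ be independent and uniform. The *leakage* of the chain is $\mathcal L_k\triangleq I(\sigma;\mathcal D)$. It is not normalized by $n$.

Let $\mathbb Q$ be the law of $\mathcal D$ and let $\mathbb Q_g$ be its law given $\sigma=g$. Relabeling database $k$ shows that $\mathrm{KL}(\mathbb Q_g\|\mathbb Q)$ does not depend on $g$. Together with Pinsker's inequality and the triangle inequality, this gives
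$$\mathcal L_k=\mathrm{KL}(\mathbb Q_{\mathrm{id}}\|\mathbb Q),\qquad R_k^*\ge1-\sqrt{2\mathcal L_k}.\tag{1}$$

## 3 Main Results

The threshold is defined by
$$\psi_\rho(s)\triangleq s+\frac{\ln(1-s^2\rho^2)}{\ln(1-\rho^2)},\qquad r_k(\rho)\triangleq\max_{0<s\le1}\frac{(k-1)s-1}{k\,\psi_\rho(s)}.\tag{2}$$

For a function of one pair, let $\mathbb E_1$ denote expectation under $P_{XY}$ and $\mathbb E_0$ expectation under the product of its marginals. Our test clips the likelihood ratio at $N\triangleq n^{1-1/k}$ and then centers it. With $Z\sim\mathcal N(0,\mathbf I)$, set
$$f\triangleq\min\{\lambda/N,1\},\qquad p\triangleq\mathbb E_1f,\qquad q\triangleq\mathbb E_0f,\qquad\mu\triangleq p-q,$$
$$h(x,y)\triangleq f(x,y)-\mathbb Ef(x,Z)-\mathbb Ef(Z,y)+q .$$
Let $A_t$ be the $n\times n$ matrix with entries $h(X^{(t)}_i,Y^{(t)}_j)$. The *trace test* is
$$T\triangleq\mathrm{tr}(A_1A_2\cdots A_k),\qquad\phi_T\triangleq\mathbb 1\{T\ge n\mu^k/2\}.$$

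**Theorem 1 (Verification Achievability).** *Fix $k\ge3$ and $\epsilon>0$. There are $c>0$ and $n_0$, depending only on $k$ and $\epsilon$, such that for all $n\ge n_0$, $d\ge1$ and $\rho\in(0,1)$,*
$$I_{XY}\ge(r_k(\rho)+\epsilon)\ln n\quad\Longrightarrow\quad R(\phi_T)\le n^{-c}.$$

The proof shows more: $T/(n\mu^k)$ consistently estimates the fraction of users that the proposal matches correctly.

**Theorem 2 (Verification Converse).** *Fix $k\ge3$ and $\epsilon>0$. There are $c>0$ and $n_0$, depending only on $k$ and $\epsilon$, such that for all $n\ge n_0$, $d\ge1$ and $\rho\in(0,1)$,*
$$I_{XY}\le(r_k(\rho)-\epsilon)\ln n\quad\Longrightarrow\quad\mathcal L_k\le n^{-c}\ \text{ and }\ R_k^*\ge1-\sqrt{2n^{-c}}.$$

With two links, the transition does not depend on $n$.

**Theorem 3 (Two Links).** *Let $k=2$. If $n\to\infty$ and $I_{XY}\to\infty$, then $R(\phi_T)\to0$. For all parameters, $\mathcal L_2\le e^{6I_{XY}}-1$, so $R_2^*\to1$ if $I_{XY}\to0$.*

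For comparison, $I_{XY}\to\infty$ is the condition for strong detection of a single link [1, 7]. Almost exact recovery of a link has its threshold at $I_{XY}=\ln n$ [5, 9, 10], and exact recovery at $I_{XY}=2\ln n$ [4].

The constants (2) lie between detection and recovery. They increase strictly with $k$, because $((k-1)s-1)/k=s-(1+s)/k$. By convexity, $s\le\psi_\rho(s)\le s+s^2$. The upper bound is the limit as $\rho\to0$, and for $s<1$ the lower bound is the limit as $\rho\to1$. Maximizing over $s$ gives $r_k(0^+)\le r_k(\rho)\le r_k(1^-)$, where
$$r_k(0^+)=\begin{cases}1/6,&k=3,\\(1-1/\sqrt k)^2,&k\ge4,\end{cases}\qquad\qquad r_k(1^-)=1-\frac2k .$$
In particular, $r_k(\rho)\to1$ as $k\to\infty$. The table lists the critical values of $d\ln\frac1{1-\rho^2}$.

| Task | $d=\omega(\ln n)$ | $d=o(\ln n)$ |
|---|---|---|
| Detection [1, 7] | order $1$ | order $1$ |
| Verification, $k=2$ | order $1$ | order $1$ |
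| Verification, $k=3$ | $\frac13\ln n$ | $\frac23\ln n$ |
| Verification, fixed $k\ge4$ | $2(1-1/\sqrt k)^2\ln n$ | $2(1-2/k)\ln n$ |
| Almost exact recovery [5, 9, 10] | $2\ln n$ | $2\ln n$ |

**Remark 1.** Verification does not require aligning any link. If $I_{XY}\le(1-\epsilon)\ln n$, then Lemma 6 with $s=\epsilon$ shows that the largest posterior probability for the partner of a given row tends to zero in mean. The data of a link then do not allow any positive fraction of its rows to be matched. For $d=\omega(\ln n)$, this was proved in [11].

**Remark 2.** The proofs use that $k$ is fixed and that different links carry independent features. They do not cover a particle tracking model in which the same features evolve along the chain, and they do not determine the width of the transition.

## 4 Achievability

Both bounds depend on the moments of the likelihood ratio of one pair.

**Lemma 1.** *For $0\le s\le1$,*
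$$M(s)\triangleq\mathbb E_1\lambda^s=e^{sI_{XY}}(1-s^2\rho^2)^{-d/2}=e^{I_{XY}\psi_\rho(s)}.$$
*Under $P_{XY}$, $\ln\lambda\ge I_{XY}-2\sqrt{2I_{XY}}$ with probability at least $3/4$.*

*Proof.* The vectors $U=(X+Y)/\sqrt{2(1+\rho)}$ and $V=(X-Y)/\sqrt{2(1-\rho)}$ are independent and standard Gaussian. Substitution gives $\ln\lambda=I_{XY}+\frac\rho2(\|U\|^2-\|V\|^2)$. The first claim follows from the chi-squared moment generating function. The second is Chebyshev's inequality, since the variance is $d\rho^2\le2I_{XY}$. ∎

Up to scaling, the factor $(1-s^2\rho^2)^{-d/2}$ is the null moment generating function of the statistic in [1, Lemma 1].

**Lemma 2.** *Let $k\ge2$ and suppose that $\Delta\triangleq np^k\ge2^k$. For all $\sigma_1,\dots,\sigma_k$,*
$$\mathbb E\Big(\frac T{n\mu^k}-\frac{\mathrm{fix}(\sigma)}n\Big)^2\le C_k\Delta^{-1/k}.$$
*Consequently, $R(\phi_T)\le C_k\Delta^{-1/k}$.*

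*Proof.* Relabel databases $1,\dots,k$ so that every $\sigma_t$ becomes the identity. The score matrices become i.i.d. copies $\tilde A_t$ of a matrix $\tilde A$ with mean $\mu\mathbf I$, and
$$T=\sum_i(\tilde A_1\cdots\tilde A_k)\big(i,\sigma^{-1}(i)\big).$$
Hence $\mathbb ET=F\mu^k$, where $F=\mathrm{fix}(\sigma)$.

Put $u=\mathbb E_1h^2$, $v=\mathbb E_0h^2$ and $w=\mathbb E[\tilde A(1,2)\tilde A(2,1)]$, so that $|w|\le v$. The function $h$ integrates to zero in each argument. For $a\ne b$, it follows that $\mathbb E[\tilde A(a,b)\tilde A(a',b')]=0$ unless $\{a',b'\}=\{a,b\}$.

The matrix $\mathbb E[\tilde A\otimes\tilde A]$ therefore has two diagonal blocks. On index pairs $(a,a)$ it equals $(u-v)\mathbf I+v\mathbf J$. On pairs of distinct indices it equals $\mu^2\mathbf I+w\mathbf S$, where $\mathbf S$ swaps the two indices. Taking the $k$th power gives
$$\mathbb ET^2=(u-v+nv)^k+(F-1)(u-v)^k+F(F-1)\gamma_++2F_2\gamma_-,$$
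where $F_2$ is the number of 2-cycles of $\sigma$ and $\gamma_\pm=\frac12[(\mu^2+w)^k\pm(\mu^2-w)^k]$.

We have $pN=\Delta^{1/k}n^{1-2/k}\ge\Delta^{1/k}\ge2$. Thus $q\le1/N\le p/2$ and $\mu\ge p/2$. Since $0\le f\le1$ and $h$ is an orthogonal projection of $f$ under the product law,
$$u\le4(p+3q)\le10p,\qquad v\le\mathbb E_0f^2\le\frac{\mathbb E_0[f\lambda]}N=\frac pN .$$
It follows that $nv\le n^{1/k}p$ and $|w|/\mu^2\le4\Delta^{-1/k}\le2$. Therefore
$$\mathrm{Var}\,T\le C_k\big(\Delta+n^2\mu^{2k}\Delta^{-1/k}\big).$$
Dividing by $n^2\mu^{2k}\ge4^{-k}\Delta^2$ proves the first claim. Chebyshev's inequality gives the second. ∎

It remains to show that $\Delta$ is large above the threshold.

**Lemma 3.** *If $I_{XY}\ge(r_k(\rho)+\epsilon)\ln n$, then $\Delta\ge n^{c_0/2-o(1)}$ uniformly in $d$ and $\rho$, where $c_0=\frac12\min\{\epsilon,1\}$.*

*Proof.* Let $b=\ln N$, and take $n$ large enough that $b\ge2$. If $I_{XY}\ge b$, Lemma 1 gives $p\ge\frac34e^{-2\sqrt{2b}}=n^{-o(1)}$, which suffices.

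Assume $I_{XY}<b$ and let $G(s)=\ln M(s)-sb$. By (2) and $\psi_\rho(s)\ge s$, every $s\in[0,1]$ satisfies
$$\ln n+kG(s)\ge\max\{k\epsilon s,\ 1-(k-1)s\}\ln n\ge c_0\ln n .$$

Set $\eta=c_0/(2k)$ and let $s$ minimize the convex function $G$ on $[0,1-\eta]$. Since $-b\le G'(0)<0$, either $G'(s)=0$, or $s=1-\eta$ and $-b\le G'(s)\le0$.

Under the tilted law $\lambda^sP_{XY}/M(s)$, the variable $z=\ln\lambda-b$ has mean $G'(s)$ and variance
$$G''(s)=\frac{d\rho^2(1+s^2\rho^2)}{(1-s^2\rho^2)^2}\le\frac{4b}{\eta^2}.$$
The function $\omega(z)=\min\{(1-s)z,-sz\}$ is 1-Lipschitz, and $\omega(G'(s))\ge-\eta b$ in both cases. A change of measure and Jensen's inequality give
$$p=e^{G(s)}\,\mathbb E_{\text{tilted}}\,e^{\omega(z)}\ge\exp\big(G(s)-\eta b-2\sqrt b/\eta\big).$$
Hence $\ln\Delta\ge(c_0-k\eta-o(1))\ln n$. ∎

*Proof of Theorem 1.* Combine Lemmas 2 and 3. ∎

## 5 Converse

The converse modifies the links, so we need to allow other pair distributions. A *link law* is a distribution $P$ on pairs that has a density $\lambda_P$ with respect to the product of its own marginals. Put $M_P(s)=\mathbb E_P\lambda_P^s$. Let $\mathcal L(m;P_1,\dots,P_k)$ be the leakage of a chain with $m$ users in which link $t$ has law $P_t$.

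The identity in (1) holds for these chains too. The constraint $\sigma_k\circ\cdots\circ\sigma_1=\mathrm{id}$ is invariant under cyclic shifts, and so
$$\mathcal L(m;P_1,P_2,\dots,P_k)=\mathcal L(m;P_2,\dots,P_k,P_1).\tag{3}$$

For one link with law $P$ and $m$ users, define
$$L_g=\prod_{i=1}^m\lambda_P(X_i,Y_{g(i)}),\qquad L=\frac1{m!}\sum_{g\in S_m}L_g .$$
The posterior of its permutation is $\pi(g)=L_g/(m!\,L)$. Let $\mathbb E_0$ now denote expectation when all $2m$ vectors are independent with the marginals of $P$. The data of the link have density $L$ with respect to this law.

Suppose that $M_P(1)<\infty$. Let $1=\kappa_0\ge\kappa_1\ge\dots\ge0$ be the squared singular values of the conditional expectation operator, whose kernel is $\lambda_P$. Integrating around each cycle $C$ of $\tau$, as in [1, 8], gives
$$\mathbb E_0[L_gL_{g\tau}]=\prod_C\sum_i\kappa_i^{|C|}\le M_P(1)^{\mathrm{cyc}(\tau)},\qquad\sum_i\kappa_i=M_P(1).\tag{4}$$
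This is enough for two links.

*Proof of Theorem 3.* For $k=2$ we have $\Delta=(\mathbb E_1\min\{\lambda,\sqrt n\})^2$. By Lemma 1, this diverges when $n$ and $I_{XY}$ do. Lemma 2 then gives the first claim.

Under $\mathbb Q_{\mathrm{id}}$ we have $\sigma_2=\sigma_1^{-1}$, so the data form a single Gaussian link with $2d$ features. The law $\mathbb Q$ is the product of the two link marginals of $\mathbb Q_{\mathrm{id}}$. Replacing it by any other product law can only increase the relative entropy. Hence $\mathcal L_2\le\ln\mathbb E_0L^2$ for this larger link.

By (4), $\mathbb E_0L^2$ is the complete symmetric polynomial of degree $n$ in the $\kappa_i$, so it is at most $\prod_{i\ge1}(1-\kappa_i)^{-1}$ (see [7, 8]). For $i\ge1$, the $\kappa_i$ are at most $\rho^2$ and sum to $e^{4I_{XY}}-1$. Thus
$$\mathcal L_2\le\frac{e^{4I_{XY}}-1}{1-\rho^2}\le e^{6I_{XY}}-1 .\qquad∎$$

For longer chains, (4) shows that two samples from the posterior of one link differ by a permutation with few cycles. Character bounds turn this into a first converse.

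**Lemma 4 (Second moment).** *Fix $k\ge3$ and $0<\alpha_0<1-2/k$. There is $c>0$ such that, for all large $m$, every link law with $M_P(1)\le m^{\alpha_0}$ satisfies $\mathcal L(m;P,\dots,P)\le m^{-c}$.*

See Appendix A.2 for the proof. Since $M(1)=e^{2I_{XY}}$, this lemma already gives Theorem 2 with the choice $s=1$ in (2).

### 5.1 Truncation

When the best $s$ is smaller than one, $M(1)$ is inflated by pairs with an unusually large likelihood ratio. Many such pairs can be present in a typical link, so conditioning on their absence is not an option. We instead remove them from the chain one user at a time and bound the information lost at each step.

First we split the pair distribution into a *light* part $P'$ and a *heavy* part $P''$.

**Lemma 5 (Splitting).** *There are link laws $P',P''$ and $\beta\in[\frac3{64},\frac12]$ such that $P_{XY}=\beta P'+(1-\beta)P''$ and*
$$\lambda_{P'}\le29\,e^{I_{XY}+2\sqrt{2I_{XY}}},\qquad M_{P''}(s)\le8M(s)\quad(0\le s\le1).$$

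Next we control the posterior of one link. For a link with law $P$, $j$ users and a uniform permutation, let $\Pi(a,b)$ be the posterior probability that row $a$ is matched to row $b$. Define
$$a_P(j)\triangleq\mathbb E\sum_b\Pi(1,b)^{1+s}.$$
This is the $s$th moment of the posterior probability of the true partner of row 1. That probability is a ratio of permanents, but its moment is at most that of $\lambda_P/j$, up to a logarithm.

**Lemma 6 (Posterior moments).** *For every link law $P$, $s\in(0,1]$ and $m\ge1$,*
$$m\,a_P(m)\le\sum_{j=1}^ma_P(j)\le e\big(2\ln(em)+1/s\big)\,m^{1-s}M_P(s).$$

This bounds the cost of removing the heavy users from the first link.

**Lemma 7 (Peeling).** *Let $s\in[1/k,1]$ and $\bar M=\max\{M(s),M_{P'}(s),M_{P''}(s)\}$. If $m\ge2$ and $P_2,\dots,P_k\in\{P_{XY},P'\}$, then*
$$\mathcal L(m;P_{XY},P_2,\dots,P_k)\le\max_{m/32\le K\le m}\mathcal L(K;P',P_2,\dots,P_k)+C_k(\ln m)^km^{1-(k-1)s}\bar M^k+e^{-m/2048}\ln m! .$$

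These three lemmas are proved in Appendices A.3–A.5. Peeling applies to the first link because its heavy users can be named by their rows in database 0 without revealing anything about the other links. The symmetry (3) brings each link to the first position in turn.

*Proof of Theorem 2.* Let $s$ attain the maximum in (2). Since $r_k(\rho)>0$, we have $s>1/(k-1)$. The hypothesis and Lemma 1 give
$$n^{1-(k-1)s}M(s)^k\le n^{-k\epsilon\psi_\rho(s)}\le n^{-\epsilon}.$$
Also $I_{XY}\le(1-2/k-\epsilon)\ln n$ and $e^{sI_{XY}}\le M(s)$. Lemma 5 therefore gives
$$\bar M\le n^{o(1)}M(s),\qquad M_{P'}(1)\le n^{1-2/k-\epsilon+o(1)},$$
uniformly in $d$ and $\rho$.

Apply Lemma 7 followed by (3), a total of $k$ times. Every link is then light, and
$$\mathcal L_k\le\max_{32^{-k}n\le m\le n}\mathcal L(m;P',\dots,P')+n^{-\epsilon+o(1)}.$$
Lemma 4 with $\alpha_0=1-2/k-\epsilon/2$ bounds the maximum by a negative power of $n$. The bound on $R_k^*$ follows from (1). ∎

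## Appendix A: Omitted Proofs from Section 5

### A.1 Facts about permutations

Below, $\chi$ is an irreducible character of $S_m$ and $D=\chi(1)$ is its degree.

**(F1)** For every $\eta>0$ and all $m\ge m_0(\eta)$, the following holds for all $\alpha>0$ and all $\chi$: if $\mathrm{cyc}(\tau)\le m^\alpha$, then $|\chi(\tau)|\le D^{\alpha+\eta}$. This is [20, Theorem 1.4], in the form given in [23, Theorem 1.7]. The case $\alpha\ge1-\eta$ is trivial.

**(F2)** For fixed $\zeta>0$, $\sum_{\chi:\,D>1}D^{-\zeta}=O(m^{-\zeta})$ [22].

**(F3)** If $\mathrm{cyc}(\tau)=j$, then $|\chi(\tau)|\le2^jj!$ [21]. Indeed, by the Murnaghan–Nakayama rule, $\chi(\tau)$ is a signed count of the ways to remove $j$ rim hooks of prescribed lengths. A diagram made of $i$ rim hooks is covered by its first $i$ rows and columns. It therefore has at most $2i$ hooks of any given length.

**(F4)** A uniform permutation has at least $j$ cycles with probability at most $(\ln(em))^j/j!$. This is a union bound, since its number of cycles is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1m$.

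### A.2 Second moment

*Proof of Lemma 4.* Put $B=m^{\alpha_0}$ and $\delta=m^{-3}$. For one link, let $\mathcal G=\{L\ge\delta\}$. Its complement has probability $\mathbb E_0[L\mathbb 1\{L<\delta\}]\le\delta$.

For an orthogonal representation $\varrho$ with irreducible character $\chi$, write $\hat\pi=\sum_g\pi(g)\varrho(g)$. Relabeling the $X$-rows preserves both $\mathcal G$ and the law of the data, and multiplies $\hat\pi$ on the right by an arbitrary $\varrho(g)$. By Schur's lemma,
$$\mathbb E[\mathbb 1_{\mathcal G}\,\hat\pi^{\mathsf T}\hat\pi]=\theta_\chi\mathbf I\qquad\text{for some }\theta_\chi\ge0 .$$

The links are independent, and the posterior of $\sigma$ is the convolution of their posteriors. Its relative entropy from the uniform law is at most $\ln m!$. It is also at most the chi-squared divergence, which by Plancherel's formula equals $\sum_{\chi\ne1}D\|\hat\pi_k\cdots\hat\pi_1\|_F^2$. Use the second bound when $\mathcal G$ holds for every link and the first bound otherwise. Averaging over one link at a time gives
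$$\mathcal L(m;P,\dots,P)\le k\delta\ln m!+\sum_{\chi\ne1}D^2\theta_\chi^k.\tag{5}$$

**Characters with $D>1$.** Taking traces,
$$D\theta_\chi=\sum_\tau\nu(\tau)\chi(\tau),\qquad\nu(\tau)\triangleq\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_g\pi(g)\pi(g\tau)\Big].$$
The measure $\nu$ has total mass at most one. By (4),
$$\nu(\tau)=\mathbb E_0\Big[\mathbb 1_{\mathcal G}\frac{\sum_gL_gL_{g\tau}}{(m!)^2L}\Big]\le\frac{B^{\mathrm{cyc}(\tau)}}{\delta\,m!}.$$
Choose $\alpha>\alpha_0$ and $\eta>0$ with $\alpha+\eta<1-2/k$. For large $m$ we have $2eB\ln(em)\le m^\alpha$, so (F4) yields
$$\nu\{\mathrm{cyc}=j\}\le\frac1{\delta\,j!}\Big(\frac{m^\alpha}{2e}\Big)^j .$$

We split $\sum_\tau\nu(\tau)|\chi(\tau)|$ according to $j=\mathrm{cyc}(\tau)$.

- The values $j\le m^\alpha$ contribute at most $D^{\alpha+\eta}$ in total, by (F1).
- A value $j>m^\alpha$ with $m^j\le D$ contributes at most $\delta^{-1}e^{-j}m^{\alpha j}\le\delta^{-1}2^{-j}D^\alpha$, by (F3).
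- For a value $j=m^{\alpha'}>m^\alpha$ with $m^j>D$, the bound $j!\ge(j/e)^j$ gives $\nu\{\mathrm{cyc}=j\}\le\delta^{-1}2^{-j}m^{(\alpha-\alpha')j}\le\delta^{-1}2^{-j}D^{\alpha-\alpha'}$. By (F1), it contributes at most $\delta^{-1}2^{-j}D^{\alpha+\eta}$.

Since $\delta^{-1}\sum_{j>m^\alpha}2^{-j}\to0$, we obtain $\theta_\chi\le2D^{\alpha+\eta-1}$ for large $m$. By (F2), these characters contribute $O(m^{-\zeta})$ to (5), where $\zeta=k(1-\alpha-\eta)-2>0$.

**The sign character.** The same change of measure gives
$$\theta_{\mathrm{sgn}}\le\frac1\delta\,\mathbb E_0\Big(\frac1{m!}\sum_g\mathrm{sgn}(g)L_g\Big)^2=\frac1{\delta\,m!}\sum_\tau\mathrm{sgn}(\tau)\prod_C\sum_i\kappa_i^{|C|}=\frac1\delta\sum_{i_1<\dots<i_m}\kappa_{i_1}\cdots\kappa_{i_m}.$$
The last equality is the expansion of an elementary symmetric polynomial in power sums. The right side is at most $B^m/(\delta\,m!)$, which is smaller than any power of $m$. Substituting into (5) completes the proof. ∎

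### A.3 Splitting

*Proof of Lemma 5.* Define the symmetric set
$$\Gamma=\big\{(x,y):\ \|x\|^2\le d,\ \|y\|^2\le d,\ \ln\lambda(x,y)\le I_{XY}+2\sqrt{2I_{XY}}\big\}.$$
Fix $x$ with $\|x\|^2\le d$ and write $Y=\rho x+\sqrt{1-\rho^2}Z$. Then $\ln\lambda(x,Y)=I_{XY}+\frac12(\|Y\|^2-\|Z\|^2)$.

Consider the event that $x^{\mathsf T}Z\le0$ and $d-4\sqrt d\le\|Z\|^2\le d$. The direction and norm of $Z$ are independent, and the median of $\|Z\|^2$ is less than $d$. By Chebyshev's inequality, the event has probability at least $\frac12(\frac12-\frac18)=\frac3{16}$. On this event,
$$\|Y\|^2\le\rho^2d+(1-\rho^2)\|Z\|^2\le d,\qquad\|Y\|^2-\|Z\|^2\le4\rho^2\sqrt d\le4\sqrt{2I_{XY}} .$$
Thus $P_{XY}(\Gamma\mid X=x)\ge\frac3{16}$, and likewise with $X$ and $Y$ exchanged. In particular, $P_{XY}(\Gamma)\ge\frac3{32}$.

For a weight $\xi(x,y)\in[0,1]$, the law $\xi P_{XY}/\mathbb E_1\xi$ has likelihood ratio
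$$\frac{\lambda\,\xi\,\mathbb E_1\xi}{\mathbb E_1[\xi\mid X]\;\mathbb E_1[\xi\mid Y]} .$$
Let $P'$ and $P''$ correspond to $\xi=\mathbb 1_\Gamma$ and $\xi=1-\frac12\mathbb 1_\Gamma$, and let $\beta=P_{XY}(\Gamma)/2$. The first weight gives $\lambda_{P'}\le(16/3)^2\lambda\mathbb 1_\Gamma$. The second gives $\lambda_{P''}\le4\lambda$ and $P''\le2P_{XY}$. Both claims follow. ∎

### A.4 Posterior moments

*Proof of Lemma 6.* We may assume that $M_P(s)<\infty$. Revealing the partner of row $j$ leaves a link with $j-1$ users. Since $x^{1+s}$ is convex, Jensen's inequality gives $a_P(j)\le a_P(j-1)$. This proves the first inequality.

For the second, take a link with $m$ users and reveal the partners of rows $m,m-1,\dots,1$ in this order. Let $\pi_j$ be the posterior probability of the true partner of row $j$ just before it is revealed. Let $\lambda_j$ be the likelihood ratio of that pair. Then $\mathbb E\pi_j^s=a_P(j)$, and the chain rule gives
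$$\prod_j\pi_j=\frac{\prod_j\lambda_j}{m!\,L}.$$

Define $V_j=\min\{\lambda_j,m\}/(j\pi_j)$. Its logarithm is integrable, because $M_P(s)<\infty$, $\mathbb E_P\lambda_P^{-1}\le1$ and $\mathbb E\ln(1/\pi_j)\le\ln j$. Since $\mathbb E\ln L$ is a relative entropy, it is nonnegative. Hence
$$\sum_j\mathbb E\ln V_j=\mathbb E\ln L-m\,\mathbb E_P\max\{\ln(\lambda_P/m),0\}\ge-\frac1s\,m^{1-s}M_P(s).$$

Averaging over the true partner under the posterior cancels the factor $1/\pi_j$. Among the $j$ remaining candidates, one is the true partner and the others are independent of row $j$. Therefore
$$\mathbb EV_j\le\frac{j-1+\mathbb E_P\min\{\lambda_P,m\}}j\le1+\frac{m^{1-s}M_P(s)}j .$$
Together, the last two bounds give
$$\sum_j\mathbb E[V_j-1-\ln V_j]\le\big(\ln(em)+1/s\big)m^{1-s}M_P(s).$$

The function $x-1-\ln x$ is nonnegative, and it is at least $1/e$ for $x\le1/e$. Thus
$$\sum_j\mathbb P\{V_j\le1/e\}\le e\big(\ln(em)+1/s\big)m^{1-s}M_P(s).$$
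When $V_j>1/e$, we have $\pi_j\le e\lambda_j/j$. Consequently,
$$a_P(j)\le\mathbb P\{V_j\le1/e\}+e\,j^{-s}M_P(s).$$
Sum over $j$ and use $\sum_{j\le m}j^{-s}\le m^{1-s}\ln(em)$. ∎

### A.5 Peeling

*Proof of Lemma 7.* Generate each pair of link 1 by first marking it light with probability $\beta$ and heavy otherwise, and then drawing it from $P'$ or $P''$. Let $\mathcal D^+$ consist of the data together with these marks, shown on both rows of each pair. The leakage is at most $\ln m!-H(\sigma\mid\mathcal D^+)$.

Condition on the set of light rows of database 0, and let $K$ be its size. By Hoeffding's inequality, $K<m/32$ has probability at most $e^{-m/2048}$. This accounts for the last term of the lemma, so assume that $K\ge m/32$.

Go through the heavy rows of database 0 in increasing order. For each one, reveal the row that this user occupies in every database. When $j$ heavy users remain, the unrevealed rows form a chain with $m'=K+j$ users and independent links. Links $2,\dots,k$ have uniform permutations and their original laws. Link 1 is the union of two independent links, one with law $P'$ and $K$ users and one with law $P''$ and $j$ users.

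**Cost of one user.** Let $\Pi_1,\dots,\Pi_k$ be the posterior matching matrices of the remaining links, and let $i$ be the next heavy user. The posterior of its endpoint is row $i$ of $\Pi_1\cdots\Pi_k$. For the analysis, index the rows of every database by their true users, and set
$$Z_j=m'\,(\Pi_1\cdots\Pi_k)(i,i),\qquad W_j=m'\prod_{t=1}^k\Pi_t(i,i)\le Z_j .$$
The conditional entropy of the endpoint is $\ln m'-\mathbb E\ln Z_j$.

With this indexing, the matrices $\Pi_t$ are independent. Let $p_t=\mathbb E\,\Pi_t(i,i)$. For $t\ge2$, the users are exchangeable, so
$$\mathbb E\,\Pi_t=\vartheta_t\mathbf I+(1-\vartheta_t)\mathbf J/m'$$
for some $\vartheta_t$. Moreover $p_t=\mathbb E\sum_b\Pi_t(i,b)^2\ge1/m'$, which gives $0\le\vartheta_t\le p_t$. With $\vartheta=\prod_{t\ge2}\vartheta_t$, it follows that
$$\mathbb EZ_j=m'p_1\vartheta+1-\vartheta\le\mathbb EW_j+1 .\tag{6}$$

For $0<W\le Z$, we have
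$$\ln Z\le Z-W-1+W^s/s.\tag{7}$$
If $W\le1$, this follows from $\ln Z\le Z-1$ and $W\le W^s/s$. If $W>1$, it follows from $\ln Z\le\ln W+Z-W$ and $\ln W\le W^s/s-1$.

Combining (6) and (7), and using independence once more,
$$\mathbb E\ln Z_j\le\frac1s\,\mathbb EW_j^s=\frac{(m')^s}s\,a_{P''}(j)\prod_{t=2}^ka_{P_t}(m').$$

**Total cost.** Since $m/32\le m'\le m$, Lemma 6 gives
$$a_{P_t}(m')\le C_k(\ln m)\,m^{-s}\bar M,\qquad\sum_{j\le m}a_{P''}(j)\le C_k(\ln m)\,m^{1-s}\bar M .$$
Therefore
$$\sum_{j=1}^{m-K}\mathbb E\ln Z_j\le C_k(\ln m)^km^{1-(k-1)s}\bar M^k .$$

Once every heavy user is revealed, what remains is a chain with $K$ users and link laws $P',P_2,\dots,P_k$. Apply the chain rule to the endpoints of the heavy users and then to the rest of $\sigma$. Conditioning on the revealed intermediate rows can only reduce each term. Given the light set, we obtain
$$H(\sigma\mid\mathcal D^+)\ge\sum_{j=1}^{m-K}\big(\ln(K+j)-\mathbb E\ln Z_j\big)+\ln K!-\mathcal L(K;P',P_2,\dots,P_k).$$
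The terms $\ln(K+j)$ and $\ln K!$ add up to $\ln m!$. Rearranging and averaging over the light set proves the lemma. ∎
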